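\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\e}{\boldsymbol{e}}

\title{A short proof of stochastic separation for elliptic granules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error of an Artificial Intelligence (AI) system can be corrected in one step if an explicit linear functional separates it from the data that the system handles well. Gorban, Grechuk, Mirkes, Stasenko and Tyukin proved that such separation is highly probable in high dimension when the data form elliptic clusters with decaying semi-axes. We give a short, self-contained proof of their theorem, both for a random point and for a random cluster. All the points that fail the separation test against a given cluster lie in one explicit ellipsoid. This follows by expanding a square and applying the Cauchy--Schwarz inequality to two terms. The arithmetic--geometric mean inequality then bounds the volume of that ellipsoid. The proof needs no truncation of axes, no nets and no concentration theorem. It gives an explicit estimate in every dimension, the optimal exponential rate, and the exact condition on the semi-axes under which an exponential estimate exists.
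\end{abstract}

\noindent\textbf{Keywords:} stochastic separation; blessing of dimensionality; clusters; Fisher discriminant; ellipsoid; excluded volume

\section{Introduction}

\subsection{Correction of Errors in Clustered Data}

Suppose that a trained AI system fails in a situation described by a vector $\x$. The cheapest repair is to add a test that recognises this situation by a large inner product with $\x$. Stochastic separation theorems explain why, in high dimension, such a test rarely fires on other data \cite{GT2017,GGGMT2018}.

Real data often come in clusters, and the test should then exclude each cluster as a whole. Gorban, Grechuk, Mirkes, Stasenko and Tyukin \cite{Source} modelled clusters by ellipsoids, or \emph{granules}, which may be long in a few directions. Their main result separates a random point \cite[Theorem~3]{Source}, and more generally a random granule \cite[Theorem~4]{Source}, from exponentially many granules. They also pointed out that their estimates were not sharp.

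For a single data point the argument is very short: the vectors $\x$ that are not separated from it form a small ball \cite{GGGMT2018}. We show that a granule can be treated in the same way, with an ellipsoid in place of the ball.

\subsection{Bibliographic Comments}

\begin{itemize}
\item \emph{Stochastic separation.} The model and the theorem reproved here are due to \cite{Source}. Optimal estimates for finite sets of points are given in \cite{GGT2021}. Recent papers treat more general separating hyperplanes \cite{GGMT2026} and pairs of distributions with bounded total variance \cite{Zhang2026}. We know of no published proof of the granule theorem other than the original one.

\item \emph{Excluded volume.} The plan of bounding the volume excluded by each object and adding the results is taken from \cite{GGGMT2018}; the same balls appear in the work of Elekes \cite{Elekes}. Enclosing a spherical cap in a smaller ball is classical \cite{Ball,Tkocz}, and is used in \cite{GT2017,Source}. Our inequality (\ref{square}) is a form of this device.

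\item \emph{Sums of ellipsoids.} Inequality (\ref{CS}) is the coordinate form of the outer ellipsoid for a sum of two ellipsoids, a standard tool in control theory \cite{Schweppe,KV,Halder}.

\item \emph{Concentration and nets.} Exponential estimates of the kind considered here also follow from concentration of measure \cite{Ledoux} or from covering arguments \cite{Vershynin}. Our contribution is to combine the two elementary devices above so that neither method is needed.
\end{itemize}

\subsection{The Structure of the Paper}

Section~\ref{Main} contains the theorem and its complete proof, which uses none of the cited results. Section~\ref{Sharp} shows that the outcome is sharp and compares it with the explicit estimate of \cite{Source}. Section~\ref{Conclusions} summarises the results, and Section~\ref{Discussion} compares the methods of proof. Appendix~\ref{Old} verifies the earlier explicit estimate, with one exponent corrected.

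\section{Stochastic Separation of Elliptic Granules}\label{Main}

\subsection{Granules and Fisher Separability}

Let $\B$ be the closed unit ball of $\mathbb{R}^n$, let $V_n$ denote volume, and write $s_+=\max\{s,0\}$. Fix a sequence $d_1\geq d_2\geq\dots>0$ that does not depend on $n$.

\begin{Definition}
An \emph{ellipsoid} with centre $\z$, orthonormal axes $E=\{\e_1,\dots,\e_n\}$ and semi-axes $A=\{a_1\geq\dots\geq a_n\geq0\}$ is the set
\begin{equation}\label{ellipsoid}
S=\Big\{\z+\sum_{i=1}^n a_iu_i\e_i\ \Big|\ \sum_{i=1}^n u_i^2\leq1\Big\}.
\end{equation}
It is a \emph{granule} if $\z\in\B$ and $a_i\leq d_i$ for all $i$. The pair $(E,A)$ is its \emph{shape}.
\end{Definition}

\begin{Definition}
Let $0<\alpha\leq1$. A point $\x$ is \emph{$\alpha$-Fisher separable} from a set $D$ if $\alpha(\x,\x)\geq(\x,\y)$ for all $\y\in D$. A granule $S_{\x}$ centred at $\x$ is \emph{$\alpha$-Fisher separable} from $D$ if $\alpha(\x,\x')\geq(\x,\y)$ for all $\x'\in S_{\x}$ and $\y\in D$.
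\end{Definition}

\subsection{The Separation Theorem}

Fix $\varepsilon,\varsigma>0$ and put
\[
\sigma_n=\sqrt{\frac{d_1^2+\dots+d_n^2}{n}},\qquad
q_n=\left(1-\frac{(\varepsilon-\sigma_n)_+^2}{(1+d_1)^2}\right)_{\!+}.
\]
The sequence $\sigma_n$ is non-increasing and has the same limit as $d_i$.

\begin{Theorem}\label{Th}
Let $D$ be the union of $N\geq1$ given granules. Let $\x\in\B$ be a random point with density at most $\rho_{\max}$, and put $K=\rho_{\max}V_n(\B)$.
\begin{enumerate}
\item[(i)] \emph{(Random point.)} With probability at least
\begin{equation}\label{explicit}
1-K\left[(1-\varsigma)_+^{n/2}+Nq_n^{n/2}\right]
\end{equation}
we have
\begin{equation}\label{event1}
(\x,\x)>1-\varsigma\quad\text{and}\quad(\x,\y)<\varepsilon\ \text{ for all }\y\in D.
\end{equation}
\item[(ii)] \emph{(Random granule.)} Let $\x$ be the centre of a random granule $S_{\x}$, and suppose that, given any shape of $S_{\x}$, the conditional density of $\x$ is at most $\rho_{\max}$. Then, with probability at least (\ref{explicit}) with $N+1$ in place of $N$, we have both (\ref{event1}) and
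\begin{equation}\label{event2}
(\x,\x')>(\x,\x)-\varepsilon\ \text{ for all }\x'\in S_{\x}.
\end{equation}
\item[(iii)] \emph{(Exponential form.)} Suppose that $\lim d_i<\varepsilon$, and choose $m$ with $\sigma_m<\varepsilon$. Then, for every $n\geq1$, both probabilities are greater than
\begin{equation}\label{ab}
1-NKa\,e^{-bn},
\end{equation}
where $b=\frac12\min\{\varsigma,\,(\varepsilon-\sigma_m)^2/(1+d_1)^2\}$ and $a=4e^{bm}$.
\end{enumerate}
\end{Theorem}

Theorems 3 and 4 of \cite{Source} are part (iii) in the case $d_i\to0$, where every $\varepsilon>0$ is allowed. The proof rests on one lemma about the \emph{excluded set} of an ellipsoid $S$, the compact set
\[
X(S)=\{\x\in\B \mid (\x,\y)\geq\varepsilon\text{ for some }\y\in S\}.
\]

\begin{Lemma}[Ellipsoid of excluded volume]\label{Lem}
Let $L,\sigma>0$. Suppose that the ellipsoid (\ref{ellipsoid}) satisfies $\|\y\|\leq L$ for all $\y\in S$, and $\sum_i a_i^2\leq n\sigma^2$. Then
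\[
\frac{V_n(X(S))}{V_n(\B)}\leq\left(1-\frac{(\varepsilon-\sigma)_+^2}{L^2}\right)_{\!+}^{n/2}.
\]
\end{Lemma}

\begin{proof}
The bound equals $1$ if $\varepsilon\leq\sigma$, and $X(S)$ is empty if $\varepsilon>L$. So let $\sigma<\varepsilon\leq L$. Use coordinates in the basis $E$, and put
\[
t=\frac{\varepsilon-\sigma}{L^2},\qquad c_i=1+\frac{ta_i^2}{\sigma}.
\]
Note that $0<t\varepsilon<1$. Given $\x\in X(S)$, take $\y\in S$ with $(\x,\y)\geq\varepsilon$, and write $y_i=z_i+a_iu_i$ with $\sum_i u_i^2\leq1$. The vector $\w=\x-t\y$ satisfies
\begin{equation}\label{square}
\|\w\|^2\leq1-2t\varepsilon+t^2L^2=1-t\varepsilon-t\sigma.
\end{equation}
By the Cauchy--Schwarz inequality for two terms,
\begin{equation}\label{CS}
(x_i-tz_i)^2=(w_i+ta_iu_i)^2\leq c_i\,(w_i^2+t\sigma u_i^2).
\end{equation}
Divide by $c_i$, sum over $i$ and use (\ref{square}):
\begin{equation}\label{excluded}
\sum_{i=1}^n\frac{(x_i-tz_i)^2}{c_i}\leq1-t\varepsilon.
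\end{equation}
This inequality does not involve $\y$. Hence the whole of $X(S)$ lies in one ellipsoid, with squared semi-axes $(1-t\varepsilon)c_i$. Their arithmetic mean is at most
\[
(1-t\varepsilon)(1+t\sigma)\leq1-t(\varepsilon-\sigma)=1-\frac{(\varepsilon-\sigma)^2}{L^2}.
\]
Their geometric mean is no larger, and its power $n/2$ is the volume of the ellipsoid (\ref{excluded}) divided by $V_n(\B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}]
(i) Every granule $S$ satisfies Lemma~\ref{Lem} with $L=1+d_1$ and $\sigma=\sigma_n$, so $\Prob(\x\in X(S))\leq Kq_n^{n/2}$. The ball $(\x,\x)\leq1-\varsigma$ has probability at most $K(1-\varsigma)_+^{n/2}$. Outside this ball and the $N$ excluded sets, (\ref{event1}) holds.

(ii) Given the shape, $S_0=S_{\x}-\x$ is a fixed granule centred at the origin. Thus the event $\x\in X(S_0)$ has probability at most $Kq_n^{n/2}$, conditionally and hence unconditionally. For $\x'\in S_{\x}$ we have $\x-\x'\in S_0$ by symmetry, so $\x\notin X(S_0)$ implies (\ref{event2}).

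(iii) The terms $(1-\varsigma)_+^{n/2}$ and $q_n^{n/2}$ never exceed $1$. For $n\geq m$ they are at most $e^{-bn}$, because $\sigma_n\leq\sigma_m$ and $(1-s)_+\leq e^{-s}$. So each is at most $e^{b(m-n)}$ for every $n$. There are at most $N+2<4N$ such terms.
\end{proof}

Fisher separability follows directly. If $\varepsilon\leq\alpha(1-\varsigma)$, then (\ref{event1}) makes the point $\x$ $\alpha$-Fisher separable from $D$. If $\varepsilon\leq\alpha(1-\varsigma-\varepsilon)$, then (\ref{event1}) and (\ref{event2}) do the same for the granule $S_{\x}$. Estimate (\ref{ab}) therefore applies to the separation of granules whenever
\[
\lim d_i<\frac{\alpha}{1+\alpha}.
\]
This bound is $1+\sqrt2$ times the one in the remark that follows Theorem~4 in \cite{Source}.

\section{Sharpness of the Estimates}\label{Sharp}

\subsection{The Optimal Rate and the Critical Semi-Axes}

\begin{Proposition}\label{Prop}
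Call $b>0$ \emph{admissible} if there is a constant $a$ such that (\ref{ab}) is a lower bound for the probabilities in Theorem~\ref{Th}(i) and (ii), for all $n$ and $N$, all granules and all distributions allowed there.
\begin{enumerate}
\item[(a)] If $d_i\to0$ and $\varepsilon<1+d_1$, then the supremum of the admissible $b$ is
\[
b^*=-\frac12\ln\left(1-\min\left\{\varsigma,\ \frac{\varepsilon^2}{(1+d_1)^2}\right\}\right),
\]
which is the rate given by (\ref{explicit}).
\item[(b)] If $\lim d_i\geq\varepsilon$, then no $b>0$ is admissible.
\end{enumerate}
\end{Proposition}

\begin{proof}
For the negative statements, take $N=1$ and $\x$ uniform in $\B$, so that $K=1$. Let $n\geq2$ and $0<s<1$. The cap $\{\x\in\B\mid x_1\geq s\}$ contains a cone of height $1-s$ and base radius $\sqrt{1-s^2}$. Also $V_n(\B)\leq2V_{n-1}(\mathbb{B}_{n-1})$, since $\B\subset[-1,1]\times\mathbb{B}_{n-1}$. Therefore
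\begin{equation}\label{cap}
\Prob(x_1\geq s)\geq\frac{1-s}{2n}\,(1-s^2)^{n/2}.
\end{equation}

(a) Here $q_n\to1-\varepsilon^2/(1+d_1)^2$, so Theorem~\ref{Th}(i) and (ii) show that every $b\in(0,b^*)$ is admissible. Conversely, the granule with centre $\e_1$ and semi-axes $d_i$ contains $(1+d_1)\e_1$. So (\ref{event1}) fails on the cap with $s=\varepsilon/(1+d_1)$. It also fails on the ball $(\x,\x)\leq1-\varsigma$, which has probability $(1-\varsigma)_+^{n/2}$. Together with (\ref{cap}), this rules out every $b>b^*$.

(b) The ball of radius $\varepsilon$ centred at $\e_1$ is now a granule. Let $0<s<\min\{1,\varepsilon\}$. If $x_1\geq s$ and $\|\x\|\geq1-s/\varepsilon$, then the point $\y=\e_1+\varepsilon\x/\|\x\|$ of this granule has $(\x,\y)\geq\varepsilon$. So the probability $f_n$ that (\ref{event1}) fails satisfies
\[
f_n\geq\frac{1-s}{2n}\,(1-s^2)^{n/2}-(1-s/\varepsilon)^n.
\]
For small $s$ we have $1-s/\varepsilon<\sqrt{1-s^2}$, and hence $\liminf f_n^{1/n}\geq\sqrt{1-s^2}$. Letting $s\to0$ shows that $f_n$ does not decay exponentially.
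\end{proof}

\subsection{Comparison with the Earlier Explicit Estimate}

Let $d_i\to0$, put $\vartheta=\varepsilon/(1+\sqrt2)$, and choose $k$ with $d_{k+1}<\vartheta$. The proof in \cite{Source} leads to (\ref{explicit}) with $q_n^{n/2}$ replaced by
\begin{equation}\label{old}
p_n=\frac12(1-\vartheta^2)_+^{n/2}+\sum_{i=1}^k\left(1-\frac{\vartheta^2}{kd_i^2}\right)_{\!+}^{n/2}.
\end{equation}
One correction is needed. The term for $(\x,\x)\leq1-\varsigma$ is printed there as $(1-\varsigma)^n$. This ball has radius $\sqrt{1-\varsigma}$, so the exponent must be $n/2$, and likewise in the estimate for random granules. The statements of Theorems 3 and 4 of \cite{Source} are unaffected.

Let $\varepsilon\leq1$, the range used for Fisher separation, and put $M=\max\{1,d_1\}$. Then $p_n\geq\frac12(1-\vartheta^2/M^2)^{n/2}$, while
\[
\frac{\vartheta}{M}\leq\frac{2\vartheta}{1+d_1}<\frac{\varepsilon}{1+d_1}.
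\]
Hence $q_n^{n/2}/p_n\to0$ exponentially fast. Table~\ref{Tab} gives an example. In low dimension $p_n$ can be the smaller number. Both estimates are valid for every $n$ (see Appendix~\ref{Old}), so their minimum may be used.

\begin{table}[h]
\centering
\caption{The excluded fraction of the ball per granule, as bounded by the two estimates, for $d_i=1/i$ and $\varepsilon=0.4$. We used $k\geq6$ and $\sigma_n\leq\pi/\sqrt{6n}$.}\label{Tab}
\medskip
\begin{tabular}{r|lll}
\hline
$n$ & 500 & 1000 & 2000\\
\hline
$p_n\geq$ & $0.31$ & $0.10$ & $0.010$\\
$q_n^{n/2}\leq$ & $5.9\times10^{-4}$ & $7.5\times10^{-8}$ & $5.9\times10^{-16}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{Conclusions}

The excluded set of a granule lies in the ellipsoid (\ref{excluded}), and adding the volumes of these ellipsoids proves the separation theorems of \cite{Source} for elliptic granules. A granule enters the estimate through two numbers only: its greatest distance from the origin and the root mean square of its semi-axes. An exponential estimate holds exactly when $\lim d_i<\varepsilon$. For $d_i\to0$, the rate obtained is optimal.

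\section{Discussion}\label{Discussion}

There are three other natural routes to the theorem.

\begin{itemize}
\item \emph{The original proof} \cite{Source} uses three lemmas: a cap estimate, its extension to many vectors, and the maximisation of a linear functional over an ellipsoid. It then splits the axes into $k$ long ones and a tail, divides $\varepsilon$ among the centre, the long axes and the tail, and controls $k+1$ events per granule. Appendix~\ref{Old} condenses this route. Dividing $\varepsilon$ in this way loses the optimal rate.

\item \emph{A covering argument} replaces each granule by a finite net and applies a cap estimate to each point of the net. One must first bound the size of the net independently of $n$, by compactness in $\ell^2$ or by truncating the axes. Explicit constants require a further estimate of covering numbers.

\item \emph{Concentration of measure} can be applied to the Lipschitz function $\x\mapsto\max_{\y\in S}(\x,\y)$, after its mean has been estimated. The difficulty then lies in the concentration theorem, whose usual proofs rely on an isoperimetric, Brunn--Minkowski or logarithmic Sobolev inequality.
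\end{itemize}

The present proof has one event per granule and no approximation step. Its first inequality, (\ref{square}), is the computation that the first two routes already need for a single cap. Because the same $t$ serves for all $\y\in S$, the one further inequality (\ref{CS}) collects all the caps into a single set of known volume. The decay of the semi-axes is used only at the end, to make $\sigma_n$ smaller than $\varepsilon$.

\appendix
\section{The Earlier Estimate in Every Dimension}\label{Old}

For completeness we verify (\ref{old}). The argument is that of \cite{Source} in shortened form, and Theorem~\ref{Th} does not depend on it.

Let $\e$ be a unit vector and $s>0$. If $\x\in\B$ and $(\x,\e)\geq s$, then $\|\x-s\e\|^2\leq1-s^2$ and $(\x-s\e,\e)\geq0$. So $\x$ lies in a half-ball, and
\begin{equation}\label{half}
\Prob((\x,\e)\geq s)\leq\tfrac12K(1-s^2)_+^{n/2}.
\end{equation}
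Shortening $\e$ only shrinks the event, so (\ref{half}) holds whenever $\|\e\|\leq1$.

Consider a granule (\ref{ellipsoid}). Suppose that $(\x,\z)<\vartheta$ and $|x_i|<\vartheta/(\sqrt{k}\,d_i)$ for $i\leq k$. By (\ref{half}), applied to $\z$ and to $\pm\e_i$, these conditions fail with probability at most $Kp_n$. When they hold, $\sum_{i\leq k}a_i^2x_i^2\leq\vartheta^2$. Also $\sum_{i>k}a_i^2x_i^2\leq d_{k+1}^2<\vartheta^2$. Hence, for every $\y\in S$,
\[
(\x,\y)=(\x,\z)+\sum_i a_ix_iu_i<\vartheta+\Big(\sum_i a_i^2x_i^2\Big)^{1/2}\leq(1+\sqrt2)\vartheta=\varepsilon.
\]
Thus $\Prob(\x\in X(S))\leq Kp_n$. For the centred granule $S_0$ we have $\z=0$, and the first term of $p_n$ may be dropped. Inserting these bounds into the proofs of Theorem~\ref{Th}(i) and (ii) gives both explicit estimates of \cite{Source}, with the exponent corrected as above.

\end{document}
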